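# Classical shadows under a conservation law: a Mermin–Wagner theorem and its converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a symmetry is a conservation law, the gates and detectors of a classical shadow (CS) protocol must respect it. For continuous symmetries, known protocols of this kind use deep circuits or polynomially many samples, even for two-body observables. We determine when this cost can be avoided, for $n$ qudits on a $d$-dimensional lattice, any compact on-site symmetry, and a bounded number of charged ancillas per site. For $d\ge3$, a symmetric circuit of constant depth estimates all symmetric few-body observables, at any separation, with the variance guarantee of unrestricted local shadows up to a constant factor. For continuous symmetries in $d\le2$ this is impossible: constant depth requires $e^{\Omega(n)}$ samples on a line and $n^{\Omega(1)}$ in the plane. When uncharged workspace is free, the least depth that restores a size-independent variance is $\Theta(n^{1/3})$ for $d=1$ and $\Theta((\log n)^{1/4})$ for $d=2$. The protocol creates independent local reference frames and aligns them in classical post-processing.

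## I. Introduction

Classical shadows [1] turn one set of measurement records into estimates of many observables. Given unbiased single-shot estimates $\hat o_1,\dots,\hat o_M$, accuracy $\varepsilon$ for all of them is reached with

$$
S=\mathcal O\Big(\frac{\log M}{\varepsilon^2}\max_m \mathrm{Var}[\hat o_m]\Big) \tag{1}
$$

samples. For random single-qubit measurements, the variance of a $k$-body observable $O$ is at most $4^k\|O\|_\infty^2$, wherever the $k$ qubits are.

Sauvage and Larocca [2] introduced *symmetrized* CSs, whose unitaries and measurements all commute with a symmetry group. They obtained a shallow protocol for permutation symmetry. For $\mathsf{SU}(D)$ their construction needs the Schur transform, and they asked for a shallower one. They also singled out the trade-off between samples and circuit cost as the issue that decides whether a symmetric CS is useful.

The question matters most when the hardware cannot break the symmetry, as with atom number in optical lattices or total spin in exchange-only devices. Single-site measurements are then too weak: they cannot tell a singlet $|01\rangle-|10\rangle$ from a triplet $|01\rangle+|10\rangle$. It would seem that the two spins must be brought together, and that only a small fraction of all pairs can meet in one shot of a shallow circuit. We show that they need not meet, and that the price of keeping them apart depends on the dimension of the lattice.

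### Scope and contributions

We consider protocols in which every ancilla state, gate and detector is symmetric, and gates act between neighbouring sites. For observables of any fixed weight $k\ge2$ and arbitrary range, the results are as follows.

| Symmetry and dimension | Samples at a suitable constant depth | Least depth for bounded variance |
|---|---|---|
| discrete, any $d$ | $\mathcal O(\varepsilon^{-2}\log M)$ | $\mathcal O(1)$ |
| continuous, $d\ge3$ | $\mathcal O(\varepsilon^{-2}\log M)$ | $\mathcal O(1)$ |
| continuous, $d=2$ | $n^{\Omega(1)}$ | $\Theta((\log n)^{1/4})$ |
| continuous, $d=1$ | $e^{\Theta(n)}$ | $\Theta(n^{1/3})$ |

The lower bounds hold at every constant depth, at constant accuracy, and for a single observable known in advance. The upper bounds use measurements that do not depend on the observable. For $\mathsf{SU}(D)$ and $\mathsf U(1)$ we also track the dependence on $k$. In particular, making every symmetric operator visible, which is the criterion of Ref. [2], takes depth $\Theta(n^{1/d})$.

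Workspace on which the symmetry acts trivially is free in our model. This strengthens the lower bounds. It plays no role at constant depth, where all our gates have bounded size. When the depth $t$ grows, our protocol uses $\mathcal O(t^d\log t)$ such qubits per site, and depth counts rounds of nearest-neighbour interaction rather than elementary gates.

### Related works

The closest protocol is the All-Pairs CS of Hearth, Flynn, Chandran and Laumann [3]. It conserves particle number and uses all-to-all connectivity and no ancillas. Its variance bound grows as $n^{p}$ for strings with $p$ raising operators, a scaling its authors expected to be optimal. For hard-core bosons we remove this factor at constant depth, using a constant density of ancillas. Other symmetry-adapted CSs concern general group representations [4], fermions [5] and gauge theories [6].

The threshold between two and three dimensions is that of the Mermin–Wagner theorem [7]. A recent version of that theorem for local decoherence [8] detects an added charge against the fluctuations that shallow noise can create. Our lower bound shares this mechanism and gives its dependence on weight, distance and depth. It uses modes of asymmetry [9] and the role of charge fluctuations under superselection rules [10].

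The protocol builds on quantum reference frames [11], Heisenberg-limited frame estimation [12] and generalized phase estimation [13]. Its post-processing is an instance of group synchronization. Abbe, Massoulié, Montanari, Sly and Srivastava [14] proved that synchronization on grids is possible at low noise for $d\ge3$, and impossible for $\mathsf{SO}(2)$ when $d=2$; see also Ref. [15]. We need a quantitative form that includes finite distances in the plane. This tool is proved in the appendix, using block averages of the kind introduced by Bałaban [16].

## II. Symmetric shadows on a lattice

We fix notation (Sec. II A), define the admissible protocols (Sec. II B), and state the results (Sec. II C).

### A. Notations

The lattice is the torus $\mathbb Z_L^d$, with $n=L^d$ sites and $\ell_\infty$ distance $|x-y|$. Each site holds a data qudit $V=\mathbb C^D$, with $D\ge2$. An observable has *weight* $k$ and *diameter* $r$ if it is supported on $k$ sites at mutual distance at most $r$. The Frobenius, spectral and trace norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_1$. The letters $c,C$ denote positive constants that may change from line to line.

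The symmetry is a closed subgroup $G\subseteq\mathsf U(D)$, acting by $g$ on every qudit. Operators that commute with this action are *symmetric*. Let $\bar G$ be the image of $G$ in $H:=\mathsf{PU}(D)$. We call $G$ *discrete* if $\bar G$ is finite, and *continuous* otherwise. By $\mathsf U(1)$ we mean number conservation on qubits.

As a benchmark, fix an unrestricted single-qudit CS. It consists of a POVM $\{F_s\}$ and Hermitian snapshots $\hat\tau_s$ with $\sum_s\mathrm{Tr}[F_sX]\hat\tau_s=X$ for all $X$. Let $\mathsf v_k$ be a number such that, when each of $k$ qudits is measured in this way,

$$
\mathbb E\,\mathrm{Tr}\Big[O\bigotimes_x\hat\tau_{s_x}\Big]^2\le \mathsf v_k\|O\|_\infty^2 \tag{2}
$$

for all states and observables. For local Clifford shadows on qubits one can take $\mathsf v_k=4^k$ [1].

### B. Symmetric protocols

A *symmetric protocol of depth $t$ with $a$ ancillas* processes one copy of the unknown state $\rho$ in three steps.

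1. Each site receives $a$ further copies of $V$, the *charged* ancillas. It also receives a finite-dimensional *neutral* register, on which $G$ acts trivially. These start in a symmetric state, and different sites are uncorrelated.
2. At most $t$ layers of symmetric unitaries are applied. The gates of a layer act on disjoint sites or pairs of nearest neighbours.
3. Each site is measured with a POVM whose elements are symmetric.

All three steps may depend on shared classical randomness. An observable is *visible* if some function of the record is an unbiased estimate of it for every $\rho$.

### C. Main results

Upper and lower bounds are governed by one quantity,

$$
\mathcal E=\frac{k^2}{t^{2d}}\,R_d(r/t),\qquad
R_d(s)=\begin{cases}1+s,&d=1,\\ 1+\log(1+s),&d=2,\\ 1,&d\ge3.\end{cases} \tag{3}
$$

Up to constants, $R_d$ is the effective resistance of the lattice. Thus $\mathcal E$ has the form of the Coulomb energy of two charges $\pm k$ at distance $r$.

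**Theorem 1 (protocol).** *Let $1\le t\le L$.*

*(i) Let $G=\mathsf{SU}(D)$ or $\mathsf U(1)$. There are constants $a,c,C$, depending only on $D$ and $d$, and a symmetric protocol of depth $t$ with $a$ ancillas, with the following property. Every symmetric observable $O$ of weight $k$ and diameter $r$ with $\mathcal E\le c$ has an unbiased estimate with*

$$
\mathrm{Var}[\hat o]\le e^{C\mathcal E}\,\mathsf v_k\|O\|_\infty^2 \tag{4}
$$

*on every state. For $d=1$, the condition $\mathcal E\le c$ can be replaced by $k\le ct$.*

*(ii) For any other $G$ and any $k_0$, the same holds for all $k\le k_0$, with an extra factor $2$ in Eq. (4) and with $a$ depending also on $k_0$.*

*(iii) For discrete $G$, constant $t$ and $a$ give $\mathrm{Var}[\hat o]\le\mathsf v_k\|O\|_\infty^2$ for all $k$ and $r$.*

If $\rho$ is symmetric, then $O$ need not be: twirling $O$ preserves its expectation and increases neither its support nor its norm [2].

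**Theorem 2 (lower bound).** *Let $G$ be continuous and fix $a$. There are constants $c,C$ such that the following holds for $k\ge2$, $t\ge1$ and $C(t+k^{1/d})\le r\le L/2$. There exist a symmetric observable $O$ of norm $1$, weight at most $k$ and diameter $r$, and symmetric states $\rho_\pm$ with $\mathrm{Tr}[O\rho_\pm]=\pm1$, such that every symmetric protocol of depth $t$ with $a$ ancillas gives outcome distributions with total variation distance*

$$
\mathrm{TV}(P_+,P_-)\le e^{-c\mathcal E}.
$$

*The distance is zero if $k\ge Ct^d$ or if $a=0$.*

*Estimating $O$ to error less than $1$ with probability $2/3$ therefore takes at least $e^{c\mathcal E}/3$ copies, even if each copy's protocol depends on all earlier outcomes.*

**Corollary 3.** *Let $a$ be a sufficiently large constant.*

*(a) For continuous $G$ and fixed $k\ge2$, the least depth at which all symmetric observables of weight $k$ have unbiased estimates of variance $\mathcal O(\|O\|_\infty^2)$ is $\Theta(n^{1/3})$ for $d=1$, $\Theta((\log n)^{1/4})$ for $d=2$, and $\mathcal O(1)$ for $d\ge3$.*

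*(b) For $G=\mathsf{SU}(D)$ or $\mathsf U(1)$ and $2\le k\le n$, the least depth at which all symmetric observables of weight $k$ are visible is $\Theta(k^{1/d})$.*

## III. Shadows from synchronized reference frames

The protocol divides the lattice into cells. Each cell creates a random reference frame, measures its qudits in that frame, and compares the frame with those of its neighbours. We prepare two tools (Secs. III A and III B), describe the measurement (Sec. III C), and prove Theorem 1 (Secs. III D and III E).

### A. Symmetric operations in a box

**Lemma 4.** *Let $G=\mathsf{SU}(D)$ or $\mathsf U(1)$. Consider any set of charged qudits and neutral registers in a box of side $\mathcal O(\ell)$. Every symmetric unitary or POVM on them can be implemented by symmetric operations in depth $\mathcal O(\ell)$. Every symmetric state of them can be prepared in depth $\mathcal O(\ell)$, using $D-1$ extra ancillas per charged qudit.*

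*Proof.* Let $\Gamma$ be the group of permutations of the chosen qudits, enlarged in the $\mathsf U(1)$ case by their Pauli $Z$ operators. This finite group spans the symmetric operators. For $\mathsf{SU}(D)$ this is Schur–Weyl duality. For $\mathsf U(1)$, any $|z\rangle\langle z'|$ with equal Hamming weights is a permutation times a diagonal operator.

Any permutation of a grid of side $\mathcal O(\ell)$ and fixed dimension is a product of $\mathcal O(\ell)$ layers of disjoint nearest-neighbour swaps [17]. Hence $W=\sum_{\gamma\in\Gamma}|\gamma\rangle\langle\gamma|\otimes\gamma$, controlled by a neutral register at one site, has a symmetric circuit of depth $\mathcal O(\ell)$. One copies the label $\gamma$ to every site of the box, runs the circuit for $\gamma$ under local control, and erases the copies.

Applying $W$ to a uniform superposition of labels gives the isometry

$$
E|\phi\rangle=|\Gamma|^{-1/2}\sum_\gamma|\gamma\rangle\otimes\gamma|\phi\rangle .
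$$

It satisfies $E\eta=(R(\eta)\otimes I)E$ for $\eta\in\Gamma$, where $R(\eta)|\gamma\rangle=|\gamma\eta^{-1}\rangle$.

The algebra of symmetric operators is a quotient, hence a direct summand, of $\mathbb C[\Gamma]$. Its unitaries and POVMs therefore lift to unitaries and POVMs in $\mathbb C[\Gamma]$. This remains true after tensoring with the operators on the chosen neutral registers, which we move to the control site. So we apply $E$ and perform the lifted operation through $R$. This acts on neutral registers at a single site. For a unitary we finish with $W^\dagger$ and move the registers back.

To prepare a symmetric state $\omega$, start each target qudit in an on-site singlet of $D$ qudits, where it is maximally entangled with the other $D-1$. Entangle each neutral register maximally with a copy, and call the total state $|\Omega\rangle$. After normalization, $(\sqrt\omega\otimes I)|\Omega\rangle$ purifies $\omega$. The group acts on this vector and on $|\Omega\rangle$ by the same phase. A unitary that maps one to the other and fixes the orthogonal complement of their span is therefore symmetric. ∎

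### B. Tokens

A frame $g\in H$ will be stored in a state that we call a *token*. For $h\in H$ put $|h|=\|h\otimes\bar h-I\|$. This length is subadditive and invariant under conjugation and inversion.

**Lemma 5.** *For each integer $J\ge1$ there are a state $|f\rangle$ of $D^3J$ charged qudits and a neutral register, and a covariant POVM $\Pi(dh)$ with outcomes in $H$, such that measuring $|f_g\rangle:=g|f\rangle$ returns $\zeta g$. The law of $\zeta$ does not depend on $g$, is invariant under conjugation, and satisfies*

$$
\mathbb E|\zeta|^6\le CJ^{-6}. \tag{5}
$$

*Proof.* Define $\theta\in[0,\pi/2]$ by $\cos\theta=|\mathrm{Tr}\,h|^2/D^2$, so that $|h|=2D\sin(\theta/2)$. Take the normalized class function

$$
f(h)\propto\Big(\frac{\sin(J\theta/2)}{\sin(\theta/2)}\Big)^{2D^2}\in L^2(H).
$$

It is a polynomial of degree less than $D^2J$ in the character of $V\otimes\bar V$, a representation that contains the trivial one. The span $\mathcal F$ of its left translates thus embeds in $(V\otimes\bar V)^{\otimes D^2J}$ tensored with a neutral multiplicity space. Up to a phase, $\bar V\cong\Lambda^{D-1}V$, so $D^3J$ qudits suffice.

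Let $\Pi$ be the position measurement on $L^2(H)$, compressed to $\mathcal F$. On $\mathcal F^\perp$ let it return a Haar-random outcome. The outcome density on $|f_g\rangle$ is $f(g^{-1}h)^2=f(hg^{-1})^2$, so $\zeta$ has density $f^2$.

We have $f(h)\ge cf(I)$ for $|h|\le1/J$, and $f(h)\le f(I)\min\{1,C/(J|h|)\}^{2D^2}$ everywhere. Since $4D^2>\dim H+6$, integration gives Eq. (5). ∎

### C. Data acquisition

Let $G=\mathsf{SU}(D)$ or $\mathsf U(1)$. Put $\ell=\lfloor t/C\rfloor$ for a large constant $C$, and $J=\ell^d$. We may assume $\ell\ge1$, since otherwise Theorem 1(i) is vacuous for small $c$. Partition the lattice into a grid of boxes, the *cells*, with sides between $\ell$ and $2\ell$. The cells again form a $d$-dimensional torus.

**Step 1: create frames.** Each cell $v$ prepares $2d+2$ tokens in the state

$$
\int_H dg\;|f_g\rangle\langle f_g|^{\otimes(2d+2)} .
$$

It also prepares one *anchor* token in the state $\int_{\bar G}dw\,|f_w\rangle\langle f_w|$. We regard these as mixtures over hidden Haar-random variables $g_v\in H$ and $w_v\in\bar G$.

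**Step 2: compare frames.** On two tokens, consider the POVM obtained from $\Pi(dh_1)\otimes\Pi(dh_2)$ by keeping only $h_1^{-1}h_2$. It is symmetric. For each pair of adjacent cells, apply it to one token from each. In each cell, apply it also to the anchor and one further token. By Lemma 5 the outcomes are

$$
Y_{uv}=g_u^{-1}\xi_{uv}\,g_v,\qquad Z_v=w_v^{-1}\xi_v\,g_v . \tag{6}
$$

The errors $\xi$ are independent and conjugation invariant, with $\mathbb E|\xi|^6\le\sigma^6$ for some $\sigma=\mathcal O(t^{-d})$.

**Step 3: measure the data.** Each cell measures its last token and its data qudits with the symmetric POVM

$$
\int_H\Pi(dh)\otimes\bigotimes_{x\in v}hF_{s_x}h^\dagger , \tag{7}
$$

whose outcome is $(s_x)_{x\in v}$.

These measurements act on distinct registers, and none depends on the outcome of another. Each cell takes part in boundedly many operations. Lemma 4 therefore realizes the three steps in depth $\mathcal O(\ell)\le t$, with $a=(2d+3)D^4$ and with all readouts at the end.

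### D. Post-processing and statistical properties

The relative frames of distant cells are inferred from the outcomes $Y$. The following statement is proved in Appendix A.

**Proposition 6.** *Let $d\ge2$, and let $u,v$ be cells with $\sigma^2R_d(|u-v|)\le c$. From $Y$ and independent randomness one can compute $\hat Y_{uv}\in H$ with*

$$
\mathbb E\,|g_u\hat Y_{uv}g_v^{-1}|^2\le C\sigma^2R_d(|u-v|). \tag{8}
$$

The misalignment that remains acts as a weak noise channel.

**Lemma 7.** *Let $\epsilon_1,\dots,\epsilon_k\in H$ be random with $\mathbb E|\epsilon_x|^2\le\eta$, and let their joint law be invariant under simultaneous conjugation. Put $\epsilon=\bigotimes_x\epsilon_x$ and $\mathcal N(X)=\mathbb E[\epsilon^\dagger X\epsilon]$. Then $\mathcal N$ preserves symmetric observables, and*

$$
\|\mathcal N(X)-X\|_\infty\le Ck^2\eta\,\|X\|_\infty . \tag{9}
$$

*Proof.* The map $\mathcal N$ commutes with conjugation by every $h^{\otimes k}$, which gives the first claim.

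Write $\epsilon_x=e^{iA_x}$ with $A_x$ traceless and Hermitian, and $\|A_x\|_\infty\le C|\epsilon_x|$. We can make the law of $A_x$ conjugation invariant: conjugate $\epsilon_x$ by an independent Haar element, take the logarithm, and conjugate back. Then $\mathbb EA_x=0$. For $A=\sum_xA_x$, Taylor's formula gives

$$
\|e^{-iA}Xe^{iA}-X+i[A,X]\|_\infty\le2\|A\|_\infty^2\|X\|_\infty .
$$

Taking expectations proves Eq. (9). ∎

*Proof of Theorem 1(i).* Let $\Sigma$ be the support of $O$, and let $v(x)$ be the cell of $x$. Suppose first that $d\ge2$. Choose a cell $0$ that meets $\Sigma$, and define

$$
T_v=Z_0\hat Y_{0v},\qquad
\hat\rho=\bigotimes_{x\in\Sigma}T_{v(x)}\,\hat\tau_{s_x}\,T_{v(x)}^\dagger . \tag{10}
$$

The record has the same law as in a fictitious experiment in which every token is measured with $\Pi$. In that experiment the last token of cell $v$ returns $\zeta_vg_v$, and the data are measured with the benchmark CS rotated by $\zeta_vg_v$.

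Condition on everything except the data outcomes. The conditional mean of $\hat\rho$ is the reduced state $\rho_\Sigma$, conjugated on each site of cell $v$ by

$$
T_v(\zeta_vg_v)^{-1}=w_0^{-1}\epsilon_v,\qquad
\epsilon_v:=\xi_0\,\big(g_0\hat Y_{0v}g_v^{-1}\big)\,\zeta_v^{-1}. \tag{11}
$$

The common factor $w_0\in\bar G$ commutes with every symmetric observable $O'$ on $\Sigma$. Hence

$$
\mathbb E\,\mathrm{Tr}[O'\hat\rho]=\mathrm{Tr}[\mathcal N(O')\rho], \tag{12}
$$

where $\mathcal N$ is built from $(\epsilon_{v(x)})_{x\in\Sigma}$ and does not depend on $\rho$. Under the same conditioning, Eq. (2) applies to a unitary conjugate of $O'$, so

$$
\mathbb E\,\mathrm{Tr}[O'\hat\rho]^2\le\mathsf v_k\|O'\|_\infty^2 . \tag{13}
$$

Now replace every $g_v$ by $hg_v$, and conjugate every $\xi$ and $\zeta$ by $h$. This preserves their joint law, leaves $Y$ unchanged, and conjugates every $\epsilon_v$. So Lemma 7 applies, and Eqs. (5) and (8) give $\eta\le Ct^{-2d}R_d(r/t)$.

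It follows that $\|\mathcal N-\mathrm{id}\|_{\infty\to\infty}\le C\mathcal E\le1/2$. The Neumann series defines $\mathcal N^{-1}$, which preserves symmetric observables and has norm at most $(1-C\mathcal E)^{-1}$. By Eqs. (12) and (13),

$$
\hat o=\mathrm{Tr}[\mathcal N^{-1}(O)\,\hat\rho]
$$

is unbiased and satisfies Eq. (4).

A second estimate is available in every dimension when $k\le ct^d$. Take a self-avoiding path of cells $0,1,\dots,m$ that covers $\Sigma$, and put $\hat Y_{0v}=Y_{01}\cdots Y_{v-1,v}$. Then

$$
\epsilon_v=\xi_0\,\xi_{01}\cdots\xi_{v-1,v}\,\zeta_v^{-1}.
$$

Thus $\bigotimes_x\epsilon_{v(x)}$ is a product of $m+2$ independent factors: one for $\xi_0$, one for each link, and one for all the $\zeta_v$. Each factor satisfies Lemma 7 with $\eta=\mathcal O(t^{-2d})$. Their channels compose to $\mathcal N$ and can be inverted one at a time, so

$$
\|\mathcal N^{-1}\|_{\infty\to\infty}\le\big(1-Ck^2t^{-2d}\big)^{-(m+2)} . \tag{14}
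$$

For $d=1$ we can take $m=\mathcal O(1+r/t)$, which gives Eq. (4). ∎

The map $\mathcal N$ involves only classical random variables with known laws. It can be computed by classical sampling before any data are taken.

### E. Other groups of symmetries

*Proof of Theorem 1(ii).* Apart from the preparation of the anchors, the protocol is $\mathsf U(D)$-symmetric, and hence $G$-symmetric for every $G$. Use anchors with parameter $J_0=Ck_0$ in place of $J$. Such an anchor fits on one site and is $G$-invariant, so it is an admissible initial ancilla state.

The only change in the analysis is that $\mathbb E|\xi_0|^2\le C(J^{-2}+J_0^{-2})$. This adds $Ck_0^2/J_0^2$ to the bound from Lemma 7, and in Eq. (14) it affects a single factor. For $J_0/k_0$ large, the variance bound at most doubles. ∎

*Proof of Theorem 1(iii).* Replace $H$ by the finite group $\bar G$, cells by single sites, and $f$ by the delta function at the identity. Every function on $\bar G$ is a polynomial of bounded degree in the entries of $h\otimes\bar h$, so the tokens have bounded size. They are admissible initial states, and one swap per link brings each pair to a common site. All errors $\xi$ and $\zeta$ equal $I$. Products of the $Y_{uv}$ along paths are then exact, and $\mathcal N=\mathrm{id}$. ∎

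## IV. A Mermin–Wagner theorem for symmetric shadows

We now prove Theorem 2. A symmetric protocol can detect coherence between two positions of a charge only if that charge is masked, at every surface separating the positions, by the fluctuations of the charge that has crossed the surface. We choose the states (Sec. IV A), make this statement exact (Sec. IV B), and bound the fluctuations (Sec. IV C).

### A. The states

Since $G$ is continuous, it contains a subgroup $\{e^{i\theta q}\}$ with $q$ Hermitian and not a multiple of $I$. Rescale $q$ so that its largest and smallest eigenvalues differ by $1$. Let $|{\uparrow}\rangle$ and $|{\downarrow}\rangle$ be corresponding eigenvectors. The *charge* of a region is the sum of $q$ over its data qudits and charged ancillas.

Let $r_0\ge0$ be the largest integer with $2(2r_0+1)^d\le k$. Put

$$
A=\{x:|x|\le r_0\},\qquad B=A+(r-2r_0)e_1,\qquad \kappa=|A|\ge ck .
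$$

Let $O$ swap the data in $A$ with the data in $B$. It is symmetric and has eigenvalue $\pm1$ on

$$
|\psi_\pm\rangle=\frac{|{\uparrow}_A{\downarrow}_B\rangle\pm|{\downarrow}_A{\uparrow}_B\rangle}{\sqrt2}\otimes|{\downarrow}\rangle^{\otimes(n-2\kappa)} . \tag{15}
$$

For two qubits these are the triplet and the singlet.

Let $\rho_\pm$ be the $G$-twirls of these states. Twirling changes neither $\langle O\rangle$ nor the statistics of a symmetric protocol, so we work with $\psi_\pm$. By convexity we may also fix the protocol's classical randomness.

### B. Cutting the circuit

For $i=1,\dots,m$, with $m=\lfloor r/4t\rfloor$, let $s_i=r_0+(2i-1)t$. *Cut $i$* separates $\{|x|\le s_i\}$ from its complement, and $Q_i$ denotes the total charge inside it. Its *collar* is

$$
\mathcal C_i=\{x:s_i-t<|x|\le s_i+t\}.
$$

By the assumption on $r$, the collars are disjoint and avoid $A$ and $B$.

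Take all gates that cross a cut, together with all gates in their causal past. These can be applied before all other gates, and those associated with cut $i$ act within $\mathcal C_i$. After they have acted, $\mathcal C_i$ is in a state $\omega_i$ that commutes with its total charge. The difference of the two global states is then $\Delta+\Delta^\dagger$, where

$$
\Delta=|{\uparrow}_A{\downarrow}_B\rangle\langle{\downarrow}_A{\uparrow}_B|\otimes\omega_1\otimes\cdots\otimes\omega_m\otimes\omega_{\rm rest}.
$$

Here $\omega_{\rm rest}$ is a product of on-site states, each commuting with its charge.

No remaining gate crosses a cut, and the detectors act on single sites. Every event of the experiment is therefore described, at this stage, by an operator $0\le F\le I$ that commutes with all the $Q_i$. Since $\mathrm{Tr}\,\Delta=0$,

$$
P_+(F)-P_-(F)=\mathrm{Re}\,\mathrm{Tr}[(2F-I)\Delta].
$$

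Let $P_{i,N}$ project onto charge $N$ in the part of $\mathcal C_i$ inside the cut. Put $p_i(N)=\mathrm{Tr}[P_{i,N}\omega_i]$, and decompose

$$
\omega_i=\sum_j\omega_i^{(j)},\qquad \omega_i^{(j)}=\sum_NP_{i,N+j}\,\omega_i\,P_{i,N}.
$$

Each $\omega_i^{(j)}$ still commutes with the total charge of its collar. The term $(j_1,\dots,j_m)$ of $\Delta$ thus changes $Q_i$ by exactly $\kappa+j_i$. Only the term with all $j_i=-\kappa$ contributes to the trace above.

Hölder's inequality gives $\|P_{i,N-\kappa}\,\omega_iP_{i,N}\|_1\le\sqrt{p_i(N-\kappa)p_i(N)}$. Therefore

$$
\mathrm{TV}(P_+,P_-)\le\prod_{i=1}^m\beta_i,\qquad
\beta_i=\sum_N\sqrt{p_i(N)\,p_i(N-\kappa)} . \tag{16}
$$

### C. Charge fluctuations

If $a=0$, each collar has the least possible total charge. Then $p_i$ is a point mass and $\beta_i=0$.

If $k\ge Ct^d$, the support of $p_1$ lies in an interval of length

$$
(a+1)|\mathcal C_1|=\mathcal O\big(t(r_0+t)^{d-1}\big)<\kappa ,
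$$

so $\beta_1=0$.

In the remaining case $r_0=\mathcal O(t)$ and $\kappa=\mathcal O(t^d)$. Let $\nu_i$ be the variance of $p=p_i$. Put $p'(N)=p(N-\kappa)$, and let $N_0$ be the midpoint of the means of $p$ and $p'$. By Cauchy–Schwarz,

$$
\begin{aligned}
\kappa^2&=\Big(\sum_N(N-N_0)(p'-p)\Big)^2\\
&\le\sum_N(\sqrt{p'}-\sqrt p)^2\,\sum_N(N-N_0)^2(\sqrt{p'}+\sqrt p)^2\\
&\le(1-\beta_i)(8\nu_i+2\kappa^2).
\end{aligned} \tag{17}
$$

The state $\omega_i$ is produced from a product state in depth $t$, so the charges of sites more than $2t$ apart are uncorrelated. Hence

$$
\nu_i\le(a+1)^2(4t+1)^d|\mathcal C_i|\le C\,i^{d-1}t^{2d}.
$$

Equations (16) and (17) now give

$$
\mathrm{TV}(P_+,P_-)\le\exp\Big(-c\,\frac{k^2}{t^{2d}}\sum_{i=1}^m i^{1-d}\Big)\le e^{-c\mathcal E}.
$$

For $S$ adaptively measured copies, couple the two experiments one copy at a time. Their transcripts differ with probability at most $Se^{-c\mathcal E}$, while successful estimation requires distance at least $1/3$. This proves Theorem 2. ∎

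*Proof of Corollary 3.* Take $r=\lfloor L/2\rfloor$. For (a), a bounded variance implies a bounded number of copies, so Theorem 2 forces $\mathcal E=\mathcal O(1)$ or $t=\Omega(L)$. Conversely, $\mathcal E\le c$ suffices by Theorem 1. Solving Eq. (3) for $t$ gives the three depths.

For (b), apply Theorem 2 with weight $\min\{k,\lfloor cn\rfloor\}$. It gives an invisible observable whenever $t\le ck^{1/d}$. If $Ck^{1/d}\le L$, Eq. (14) shows that depth $Ck^{1/d}$ suffices. Otherwise, Lemma 4 measures the $G$-twirl of the benchmark POVM on the whole lattice in depth $\mathcal O(L)=\mathcal O(k^{1/d})$. ∎

## V. Conclusion and Outlook

In three or more dimensions, a conservation law costs few-body CSs only constant depth and a constant density of ancillas. In one and two dimensions, a continuous conservation law forces either the depth or the number of samples to grow. The same quantity, Eq. (3), controls the protocol and the obstruction.

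### A. Applications

For hard-core bosons in three dimensions, number-conserving operations of constant depth estimate all correlators $\langle b_x^\dagger b_y\rangle$ from $\mathcal O(\varepsilon^{-2}\log n)$ shots. No phase reference is shared between distant sites, and no particle moves more than a constant distance. The same holds for all correlators $\langle\vec S_x\cdot\vec S_y\rangle$ under $\mathsf{SU}(2)$-symmetric control. Both statements carry over to any architecture that contains a cubic lattice, including all-to-all connectivity.

### B. Future works

The constants in our construction are large, and reducing the number of ancillas is the first step toward an experiment. At growing depth we have not compiled the neutral operations into gates of bounded size. The exponents $1/3$ and $1/4$ are lower bounds in that stricter model, but we have not shown that they are attained there. For $d=2$ and depth below $(\log n)^{1/4}$, we do not claim that the sample lower bound is tight.

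Theorem 2 assumes fresh ancillas in each shot and no long-range feedforward within a shot. It would be interesting to know how much feedforward helps for non-abelian groups, and how the results change for fermions.

## Appendix A: Synchronization of the frames

This appendix proves Proposition 6. We define a coarse-graining step (Sec. A 1), bound its effect on the noise (Sec. A 2), iterate it (Sec. A 3), and read off the estimate (Sec. A 4). We work on $\mathbb Z^d$ until the last paragraph. The constants $C,C_0,C_1$ depend only on $D$ and $d$, while $C_b$ may also depend on a block size $b$ chosen below.

Identify $h\in H$ with the matrix $h\otimes\bar h$, so that $|h|=\|h-I\|$. Let $\mathsf A(h)$ be the orthogonal projection of $h-I$ onto the Lie algebra of $H$. This is a chart near $I$, and for all $h$,

$$
\|\mathsf A(h)\|\le|h|,\qquad\|h-I-\mathsf A(h)\|\le C|h|^2 . \tag{A1}
$$

Let $[X]$ be a measurably chosen nearest point of $H$ to the matrix $X$. It is unique and smooth for $X$ close to $H$. Angle brackets denote uniform averages.

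### 1. Coarse graining

Put $Y_{vu}=Y_{uv}^{-1}$. Let $Y(u,v)$ be the product of the $Y$'s along the shortest path from $u$ to $v$ that changes the coordinates in the order $1,\dots,d$. The corresponding product of errors is $\xi(u,v)=g_uY(u,v)g_v^{-1}$.

Partition the lattice into cubes $B$ of side $b$. In each, use a fixed measurable rule to choose $(\alpha_u)_{u\in B}\in H^B$ minimizing

$$
\Phi_B(\alpha;Y)=\big\langle|\alpha_uY(u,v)\alpha_v^{-1}|^2\big\rangle_{u,v\in B}.
$$

For $B'=B+be_i$, define the coarse observation

$$
Y'_{BB'}=\big[\langle\alpha_uY(u,u+be_i)\alpha_{u+be_i}^{-1}\rangle_{u\in B}\big].
$$

For the analysis only, let $u_0$ be the lowest corner of $B$, and define

$$
g'_B=g_{u_0}\big[g_{u_0}^{-1}\langle g_u\alpha_u^{-1}\rangle_{u\in B}\big],\qquad
\lambda_u=g'_B\alpha_ug_u^{-1},\qquad
\xi'_{BB'}=g'_BY'_{BB'}(g'_{B'})^{-1}.
$$

Invariance of the norm gives three properties.

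- **(a)** $\lambda$ minimizes $\Phi_B(\,\cdot\,;\xi)$.
- **(b)** $I$ is a nearest point of $H$ to $\langle\lambda_u\rangle_{u\in B}$. Hence $h=I$ minimizes $\langle\|\lambda_u-h\|^2\rangle$ over $H$, and $\langle\mathsf A(\lambda_u)\rangle=0$.
- **(c)** $\xi'_{BB'}$ is a nearest point of $H$ to $\langle\lambda_u\,\xi(u,u+be_i)\,\lambda_{u+be_i}^{-1}\rangle_{u\in B}$.

The primed variables again satisfy $Y'_{BB'}=(g'_B)^{-1}\xi'_{BB'}g'_{B'}$. Iterating defines fields $g^{(j)},Y^{(j)},\xi^{(j)},\alpha^{(j)},\lambda^{(j)}$ at every level $j\ge0$.

The error $\xi^{(j)}_e$ depends only on the original $g$ and $\xi$ inside the two level-$j$ blocks joined by the link $e$. Sets of links with no common endpoints are therefore independent.

The substitution $(g,\xi)\mapsto(hg,h\xi h^{-1})$ preserves the law, fixes $Y$, and sends $g^{(j)}$ to $hg^{(j)}$. So $\xi_e^{(j)}$ is conjugation invariant in law. As the Lie algebra has no nonzero invariant element, $\mathbb E\,\mathsf A(\xi^{(j)}_e)=0$.

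### 2. One step

Fix a coarse link $BB'$, and let $\mu$ be the largest $|\xi_e|$ over links within $B\cup B'$. Let $\mathcal D^2$ be the largest of

$$
\Phi_B(I;\xi),\qquad \Phi_{B'}(I;\xi),\qquad \langle|\xi(u,u+be_i)|^2\rangle_{u\in B}.
$$

By (b), the triangle inequality and (a),

$$
\langle|\lambda_u|^2\rangle\le\langle\|\lambda_u-\lambda_v\|^2\rangle\le4\mathcal D^2 \tag{A2}
$$

on each of the two blocks. The average in (c) is then within $5\mathcal D$ of $I$, so

$$
|\xi'_{BB'}|\le10\,\mathcal D\le C_b\,\mu . \tag{A3}
$$

**Expansion.** Modulo a common left multiplication, $\Phi_B(\lambda;I)=\langle\|\lambda_u-\lambda_v\|^2\rangle$ has a unique and nondegenerate minimum. By compactness and the implicit function theorem, for small $\mu$ the minimizer in (a) is unique modulo left multiplication and smooth in $\xi$. Property (b) selects a smooth representative. Thus $\xi'$ is a smooth function of the variables $\mathsf A_e=\mathsf A(\xi_e)$.

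By (b), the factors $\lambda$ do not contribute to (c) at first order. Therefore

$$
\mathsf A(\xi')=\mathsf{QA}+\mathsf B(\mathsf A,\mathsf A)+\mathcal O_b(\mu^3), \tag{A4}
$$

where $\mathsf B$ is a fixed quadratic map and

$$
(\mathsf{QA})_{BB'}=\Big\langle\sum_{s=0}^{b-1}\mathsf A_{(u+se_i,\,u+(s+1)e_i)}\Big\rangle_{u\in B}.
$$

All terms in Eq. (A4) are bounded, so it holds for every $\mu$ after enlarging the constant.

The iterate $\mathsf Q^m$ is given by the same formula with $b^m$ in place of $b$. In each row its coefficients lie in $[0,b^{m(1-d)}]$, sum to $b^m$, and are supported on at most $2b^{md}$ parallel links.

**Sixth moments.** At level $j$ put

$$
z_j=\sup_e\big(\mathbb E|\xi_e^{(j)}|^6\big)^{1/6},\qquad
y_j=\sup_e\big(\mathbb E\|\mathsf A(\xi_e^{(j)})\|^2\big)^{1/2}\le z_j .
$$

We bound $\xi'$ separately on the events $\mu\le\delta$ and $\mu>\delta$. Note that $\|\mu\|_{L^6}\le Cb^{d/6}z_j$.

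On $\{\mu\le\delta\}$, Eqs. (A1), (A3) and (A4) give $|\xi'|\le\|\mathsf{QA}\|+C_b\delta\mu$. The links in $\mathsf{QA}$ split into two families of independent centered variables. For such vectors $X_i$, Rosenthal's inequality [18] states that

$$
\Big\|\sum_iX_i\Big\|_{L^6}\le C\Big(\sum_i\mathbb E\|X_i\|^2\Big)^{1/2}+C\Big(\sum_i\mathbb E\|X_i\|^6\Big)^{1/6}.
$$

It yields $\|\mathsf{QA}\|_{L^6}\le C(b^{1-d/2}y_j+b^{1-5d/6}z_j)$.

On $\{\mu>\delta\}$, choose a link attaining $\mu$. Let $\mu_2$ be the largest error among the links in $B\cup B'$ that share no endpoint with it. In each average defining $\mathcal D$, the paths have length at most $db$, and a given link lies on at most a fraction $b^{1-d}$ of them. Hence

$$
\mathcal D\le db\,\mu_2+Cb^{(1-d)/2}\mu .
$$

By independence and Markov's inequality,

$$
\mathbb E[\mu_2^6\,\mathbf 1_{\mu>\delta}]\le\sum_{e\cap e'=\emptyset}\Pr[|\xi_e|>\delta]\;\mathbb E|\xi_{e'}|^6\le C_b\,\delta^{-6}z_j^{12}.
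$$

By Eq. (A3), this event contributes at most $Cb^{(3-2d)/6}z_j+C_bz_j^2/\delta$ to $z_{j+1}$.

Taking $\delta=\sqrt{z_j}$ and using $d\ge2$, we obtain

$$
z_{j+1}\le C_0b^{1-d/2}y_j+C_0b^{-1/6}z_j+C_bz_j^{3/2}.
$$

Fix $b$ with $C_0b^{-1/6}\le1/8$. Whenever $z_j$ is below a small constant,

$$
z_{j+1}\le C_0b^{1-d/2}y_j+\tfrac14z_j . \tag{A5}
$$

### 3. Iteration

For $d\ge3$, Eq. (A5) gives $z_{j+1}\le z_j/2$. Hence $z_j\le2^{-j}\sigma$.

For $d=2$ we show that $z_j\le K\sigma$ as long as $(j+1)\sigma^2\le c$, for a constant $K\ge1$. For $p=2,3$ define the moment kernels

$$
M_p^{(j)}(e_1,\dots,e_p)=\mathbb E\big[\mathsf A(\xi^{(j)}_{e_1})\otimes\cdots\otimes\mathsf A(\xi^{(j)}_{e_p})\big],
$$

measured in the supremum norm over links.

Call a kernel *local* if it vanishes unless its links form a connected set. A disconnected set of two or three links contains an isolated one, whose variable is centered and independent of the rest. So $M_p^{(j)}$ is local, and for the same reason so is $\mathsf Q^{\otimes p}M_p^{(j)}$.

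For a local kernel $T$, the bounds on the coefficients of $\mathsf Q^m$ give

$$
\|(\mathsf Q^m)^{\otimes p}T\|\le Cb^{m(2-p)}\|T\| . \tag{A6}
$$

Indeed, the sum over the first link contributes $b^m$. Each other link has boundedly many choices and a coefficient at most $b^{-m}$.

By Eq. (A4), $M_p^{(j+1)}=\mathsf Q^{\otimes p}M_p^{(j)}+T_p^{(j)}$, where the remainders are local and

$$
\|T_3^{(j)}\|\le C_bz_j^4,\qquad
\|T_2^{(j)}\|\le C_b\big(\|M_3^{(j)}\|+z_j^4\big).
$$

The second bound holds because $\mathbb E[\mathsf{QA}\otimes\mathsf B(\mathsf A,\mathsf A)]$ is a fixed linear combination of third moments. Unrolling the recursion gives

$$
M_p^{(j)}=(\mathsf Q^j)^{\otimes p}M_p^{(0)}+\sum_{i<j}(\mathsf Q^{j-1-i})^{\otimes p}\,T_p^{(i)} .
$$

Suppose that $z_i\le K\sigma$ for all $i\le j$. Equation (A6) then gives, for $i\le j$,

$$
\|M_3^{(i)}\|\le Cb^{-i}\sigma^3+C_b(K\sigma)^4 ,
$$

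and consequently

$$
y_j^2\le C_1\sigma^2+C_b\big(\sigma^3+j(K\sigma)^4\big).
$$

Choose $K=\max\{1,2C_0\sqrt{2C_1}\}$, and then take $c$ small. For $(j+1)\sigma^2\le c$ we get $y_j^2\le2C_1\sigma^2$. Equation (A5) gives $z_{j+1}\le K\sigma/2+K\sigma/4$, which closes the induction.

### 4. The estimate

Let $j$ be the least integer with $j\ge0$ and $b^j\ge|u-v|$. Translate the hierarchy of blocks by a uniformly random vector in $\{0,\dots,b^j-1\}^d$. Write $x_i$ for the level-$i$ ancestor of a vertex $x$, and put

$$
\bar\alpha_x=\alpha^{(j-1)}_{x_{j-1}}\cdots\alpha^{(0)}_{x_0},\qquad
\Lambda_x=\lambda^{(j-1)}_{x_{j-1}}\cdots\lambda^{(0)}_{x_0}.
$$

Then $g_x=\Lambda_x^{-1}g^{(j)}_{x_j}\bar\alpha_x$. Define

$$
\hat Y_{uv}=\bar\alpha_u^{-1}\,Y^{(j)}(u_j,v_j)\,\bar\alpha_v .
$$

This depends only on $Y$ and the translation, and

$$
g_u\hat Y_{uv}g_v^{-1}=\Lambda_u^{-1}\,\xi^{(j)}(u_j,v_j)\,\Lambda_v . \tag{A7}
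$$

Since $|u_j-v_j|\le1$, the middle factor involves at most $d$ links. Its mean squared length is at most $d^2z_j^2$.

Because of the random translation, $\mathbb E|\Lambda_u|^2$ equals the average of $\mathbb E|\Lambda_x|^2$ over a level-$j$ block. We have $|\Lambda_x|^2=2\,\mathrm{Re}\,\mathrm{Tr}[I-\Lambda_x]$, and

$$
\Lambda_x-I=\sum_{i<j}\lambda^{(j-1)}_{x_{j-1}}\cdots\lambda^{(i+1)}_{x_{i+1}}\big(\lambda^{(i)}_{x_i}-I\big).
$$

In term $i$, the unitary prefactor depends on $x$ only through $x_{i+1}$. Average first over the children $x_i$ of $x_{i+1}$. By (b) and Eq. (A1), the average of $\lambda^{(i)}_{x_i}-I$ has norm at most $C\langle|\lambda^{(i)}|^2\rangle$. By Eq. (A2), the expectation of this bound is at most $C_bz_i^2$.

Thus $\mathbb E|\Lambda_u|^2\le C_b\sum_{i<j}z_i^2$, and likewise for $v$. Equation (A7) and Sec. A 3 give

$$
\mathbb E|g_u\hat Y_{uv}g_v^{-1}|^2\le C_b\sum_{i\le j}z_i^2\le C_b\,\sigma^2R_d(|u-v|).
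$$

The estimate uses only links within distance $C_b|u-v|$ of $u$. On a torus the proof is unchanged when this neighbourhood does not wrap around. Otherwise, join $u$ to $v$ by boundedly many segments, each either a single link or short enough for the preceding case, and multiply their estimates. Subadditivity of $|\cdot|$ gives Eq. (8). ∎
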